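\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\RF}{\mathcal R_{F}}
\newcommand{\RI}{\mathcal R_{\mathrm{item}}}
\newcommand{\D}{\mathsf D}

\title{Exploratory Item Factor Analysis from Very Short Response Records: The Minimax Rate for Loadings under Unknown Missingness Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint maximum likelihood is known to recover the loadings of an exploratory item factor model when the number of responses per person diverges. We determine how many responses are actually needed. Suppose that $N$ people give about $n$ responses to $J$ items, and that the chance of observing a response depends on the person and the item in an unknown way, within a bounded ratio. For analytic links we construct a corrected joint likelihood estimator that recovers the loadings of every item, up to a common rotation, with mean squared error $O(J/n+e^{-c\kappa})$. Here $\kappa$ is the order of the longest response record among the people who answer a given item. For the logistic link we prove a lower bound of the same form for all sample sizes, test lengths and sampling rates. It follows that the loadings of every item are consistently estimable if and only if $J\to\infty$, $n/J\to\infty$ and $\log^+(N/n)=o(\log(n/J))$. In particular, one response per person on average is enough, and so are some designs in which almost everyone gives no response.
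\end{abstract}

\section{Introduction}

Exploratory item factor analysis \citep[IFA;][]{bock} explains categorical responses by a small number of latent traits, and its main output is the matrix of factor loadings. In online learning and in large surveys, the item pool may be large while each person answers only a few items. Which items are answered may also depend on the person's traits.

\citet{clz19} gave a theory for IFA that makes no assumption on the distribution of the traits. They treat the person parameters as fixed and study a constrained joint maximum likelihood estimator (CJMLE). Suppose that $N$ people and $J$ items produce $n$ responses on average, and that responses are missing completely at random. Their Theorems 2 and 4 show that, if $n\ge(N+J)\log(NJ)$, the average squared error of the loadings tends to zero, up to a rotation. No rate is stated for the loadings, and an individual item need not be estimated consistently. Missingness that depends on the model parameters is left as an open problem.

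This theory has since been sharpened in several ways. \citet{clz20} and \citet{cl22} improved the error bound for the matrix of linear predictors. The latter paper obtains the minimax mean squared error $(N+J)/n$ and allows unequal observation probabilities. \citet{cl24} obtained entrywise bounds. \citet{wang} and \citet{cx26a} derived rates and limit distributions for joint maximum likelihood, and \citet{cx26b} did so for marginal maximum likelihood with a working prior. \citet{hg} obtained rowwise bounds and efficient inference for gradient descent, when the numbers of responses per person and per item grow at least polylogarithmically. All these guarantees need the number of responses per person to diverge, because they rely on consistent estimates of the person parameters. The obstacle is the incidental parameter problem of \citet{ns}.

Short records can be handled when the model has special structure. Examples are the Rasch model \citep{ym}, where a sufficient statistic removes the person parameter, and linear models \citep{clv}, where pairs of responses reveal the covariance matrix. Neither device is available for a general IFA model. For nonlinear panels, \citet{dw} and \citet{bjw} reduce the incidental parameter bias to high order, and \citet{bdpw} make it exponentially small in the panel length for average effects. That literature concerns a fixed number of target parameters and panels whose length grows.

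In this paper we find the minimax rate for the loadings at every sampling rate. Let $\lambda=n/N$ and $\mu=n/J$ be the numbers of responses per person and per item, and let $\kappa$ solve $(\kappa/\lambda)^\kappa=\mu$, capped at $J$. The worst-case mean squared error for an item is
\[
\frac Jn+e^{-\Theta(\kappa)} .
\]
The first term is the error that would remain if the person parameters were known. The second is the price of not knowing them. It is governed by the longest records and not by the typical ones, so it can vanish when $\lambda$ is bounded or even tends to zero. The observation probabilities may depend on the person and the item and are never estimated. The result yields a necessary and sufficient condition for consistency, which replaces $n\ge(N+J)\log(NJ)$.

Our construction draws on several existing ideas. Bias removal by Taylor expansion and sample splitting is standard in functional estimation \citep{jh,kl}. We need a recursive version that tolerates a different set of items in each subsample, as well as errors in their parameters. To pass from short records to long ones we use the extrapolation of \citet{gt}, truncated in the spirit of \citet{osw}. The item parameters are updated by projected stochastic approximation \citep{njls}. The lower bounds use moment matching, as in \citet{tkv}. In the sharper of the two, unknown observation probabilities conceal a change in a single loading.

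Section~\ref{sec:theory} gives the model and the results, Section~\ref{sec:comp} constructs the estimator, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Corrected Joint Maximum Likelihood Estimation}\label{sec:theory}

\subsection{IFA Models for Dichotomous Responses}

Person $i$ has a trait vector $\theta_i\in\mathbb R^K$, and item $j$ has an intercept $d_j$ and loadings $a_j\in\mathbb R^K$. The dimension $K$ is known and fixed. Write $z_i=(1,\theta_i^\top)^\top$ and $\beta_j=(d_j,a_j^\top)^\top$, and mark true values with a star. Throughout, a vector $z$ has first coordinate one, and $\theta$ with the same decorations denotes its other coordinates. The responses are independent, with
\[
P(Y_{ij}=1)=P_{ij}=f(\beta_j^{*\top}z_i^*).
\]
The logistic link $f$ gives the multidimensional two-parameter logistic (M2PL) model. We let $A$ and $B=(d,A)$ be the matrices with rows $a_j^\top$ and $\beta_j^\top$. The response $Y_{ij}$ is observed if $W_{ij}=1$.

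\subsection{The Estimator}

For a constant $C$, the CJMLE maximizes
\begin{equation}\label{eq:cjmle}
\sum_{i,j}W_{ij}\,\ell_{ij}(\beta_j^\top z_i),\qquad \ell_{ij}(x)=Y_{ij}\log f(x)+(1-Y_{ij})\log\{1-f(x)\},
\end{equation}
subject to $\|z_i\|\le C$ and $\|\beta_j\|\le C$. For the logistic link, its score for item $j$ is $\sum_iW_{ij}\{Y_{ij}-f(\beta_j^\top z_i)\}z_i$. Inserting an estimate of $z_i$ makes this score biased, and the bias persists when records are short.

We keep the form of this score for every link, but replace $z_i$ and $f(\beta_j^\top z_i)z_i$ by nearly unbiased estimates computed from the person's other responses. These estimates need not be close to their targets for any one person. Joint likelihood supplies the starting value. The resulting estimator $(\tilde d,\tilde A)$ is given in Algorithm~\ref{alg}.

\subsection{Theoretical Properties: Recovery of Loadings}

We use the following conditions. Conditions A1, A3 and A4 are those of \citet{clz19}.
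\begin{enumerate}
\item[A1.] $\|z_i^*\|\le C$ and $\|\beta_j^*\|\le C$ for all $i$ and $j$.
\item[A2$'$.] The link $f:\mathbb R\to(0,1)$ is real analytic, and $f'>0$.
\item[A3.] $N^{-1}\sum_i z_i^*z_i^{*\top}=I_{K+1}$.
\item[A4.] The smallest singular value of $A^*$ satisfies $\sigma_K(A^*)\ge C_3\sqrt J$.
\item[A5$'$.] The $W_{ij}$ are independent of each other and of the responses, and
\[
P(W_{ij}=1)=p\,w_{ij},\qquad p=\frac n{NJ}\le1,\qquad \Lambda^{-1}\le w_{ij}\le\Lambda .
\]
The numbers $n$ and $\Lambda$ are known. The $w_{ij}$ are unknown and otherwise arbitrary.
\end{enumerate}
Condition A2$'$ holds for the logit, probit and complementary log-log links, also with fixed lower or upper asymptotes. Section~\ref{sec:ext} treats links that are merely differentiable. Condition A5$'$ lets the observation probability be any function of the person and item parameters within the stated range. The case $\Lambda=1$ is Condition A5 of \citet{clz19}.

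For an estimator $\tilde A$, let $\tilde Q$ be an orthogonal matrix minimizing $\|A^*-\tilde AQ\|_F$. We consider two risks,
\[
\RF=\frac1{JK}\,\E\|A^*-\tilde A\tilde Q\|_F^2,\qquad
\RI=\max_{j\le J}\ \E\|a_j^*-\tilde Q^\top\tilde a_j\|^2 .
\]
The first is the expectation of the loss used by \citet{clz19}. The second controls each item, and $\RF\le\RI$.

Recall that $\lambda=n/N$ and $\mu=n/J$, and assume $n\ge J$. For $x\ge1$ define
\begin{equation}\label{eq:kappa}
\kappa(x)=\min\{J,t\},\quad\text{where $t\ge\lambda$ solves }(t/\lambda)^t=x,\qquad \kappa=\kappa(\mu).
\end{equation}
For $\lambda\le t\le J$, a record has length at least $t$ with probability $(\lambda/t)^te^{O(t)}$. Thus $\kappa$ describes the longest record among the respondents to one item.

\begin{theorem}\label{thm:upper}
Suppose that A1, A2$'$, A3, A4 and A5$'$ hold. There are constants $c,L>0$, depending only on $(K,C,C_3,\Lambda,f)$, such that for all $N$, $J$ and $J\le n\le NJ$ the output of Algorithm~\ref{alg} satisfies
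\[
\RF\le\RI\le L\Big(\frac Jn+e^{-c\kappa}\Big).
\]
The same bound holds for $\max_j\E(\tilde d_j-d_j^*)^2$.
\end{theorem}

The bound has no logarithmic factor and needs no relation between $N$ and $J$. The next theorem shows that only its constants can be improved. The infima are over all estimators, randomized or not, and the suprema are over all parameters and $w_{ij}$ satisfying A1, A3, A4 and A5$'$.

\begin{theorem}\label{thm:lower}
Consider the M2PL model with $C\ge3\sqrt K$ and $C_3\le1/(8\sqrt K)$. There are constants $c,L,N_0>0$, depending only on $K$ and $\Lambda$, such that the following hold for all $N\ge N_0$, $J\ge K$ and $J\le n\le NJ$.
\begin{enumerate}
\item[(a)] If $\Lambda>1$, then $\inf\sup\RI\ge c\,(J/n+e^{-L\kappa})$.
\item[(b)] If $\Lambda\ge1$, then $\inf\sup\RF\ge c\,(J/n+e^{-L\kappa(N)})$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, fix $\Lambda>1$ and consider any sequence of $(N,J,n)$.
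\begin{enumerate}
\item[(a)] The minimax value of $\RI$ tends to zero if and only if
\begin{equation}\label{eq:iff}
J\to\infty,\qquad n/J\to\infty,\qquad \log^+(N/n)=o\{\log(n/J)\}.
\end{equation}
\item[(b)] It has order $J/n$ if $\lambda\ge L\log\mu$ for a sufficiently large constant $L$. It is at least $(J/n)^{o(1)}$ if $\mu\to\infty$ and $\lambda=o(\log\mu)$.
\item[(c)] If $\mu\ge N^\eta$ for a fixed $\eta>0$, then (a) and (b) also hold for $\RF$, and they hold for $\Lambda=1$ as well.
\end{enumerate}
\end{corollary}

For illustration take $J=\sqrt N$, so that part (c) applies in each of the following cases.
\begin{itemize}
\item If $n\asymp N\log N$, as in \citet{clz19}, then $(N+J)/n$ has order $1/\log N$. The minimax risk is polynomially small in $N$.
\item If $n=N$, then $(N+J)/n$ does not vanish. The minimax risk is $\exp\{-\Theta(\log N/\log\log N)\}$.
\item If $n=N/\log N$, the proportion of people who give any response tends to zero. The loadings of every item are still consistently estimable.
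\item If $n=N^{0.99}$, no estimator is uniformly consistent, although each item receives about $N^{0.49}$ responses.
\end{itemize}

\subsection{Extension: Links That Are Not Analytic}\label{sec:ext}

Analyticity is used for the rate. Consistency needs only the original link condition of \citet{clz19}.
\begin{enumerate}
\item[A2.] The link is differentiable, and both $|f'|/\{f(1-f)\}$ and $f(1-f)/(f')^2$ are bounded on $[-C^2,C^2]$.
\end{enumerate}

\begin{theorem}\label{thm:rough}
Under A1--A4, A5$'$ and \eqref{eq:iff}, there is an estimator for which $\RF\to0$, uniformly over the parameters and the $w_{ij}$.
\end{theorem}

If $N,J\to\infty$ and $n\ge(N+J)\log(NJ)$, then \eqref{eq:iff} holds. Theorem~\ref{thm:rough} therefore reaches the conclusion of Theorem~4 of \citet{clz19}, for a modified estimator, under strictly weaker conditions.

\section{Computation}\label{sec:comp}

The construction uses constants $L_0,\gamma,\epsilon,b,m_0$ that depend only on $(K,C,C_3,\Lambda,f)$. They are chosen in the appendix. Put
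\[
R=L_0C,\qquad \gamma_0=\frac1{16\Lambda L_0^2},\qquad k=\Big\lfloor\frac{\epsilon\kappa}{2b\Lambda}\Big\rfloor,\qquad m=2bk,\qquad N_1=\lfloor\epsilon N\rfloor .
\]
For a vector or matrix $X$ with $J$ rows, write $|X|_J=\|X\|_F/\sqrt J$. The corresponding inner product is $\langle\cdot,\cdot\rangle_J$.

\subsection{Changing the Length of a Record}

Fix a person $i$. In the \emph{design of length $s$}, this person answers item $j$ with probability $sw_{ij}/J$, independently over $j$. The actual design has length $\lambda$. Let $F(S)$ be a statistic of a set $S$ of items and the responses to them, and let $\E_sF$ be its mean under the design of length $s$. If $\Omega$ is the set of items actually answered and $\tau=s/\lambda$, define
\begin{equation}\label{eq:sharp}
F^\sharp=\chi\sum_{S\subseteq\Omega}\tau^{|S|}(1-\tau)^{|\Omega|-|S|}F(S).
\end{equation}
Here $\chi=1$ if $\tau\le1$, and $\chi=1\{|\Omega|\le13\Lambda s\}$ if $\tau>1$. For $\tau\le1$ this averages $F$ over a random thinning of the record. For $\tau>1$ it extrapolates to a longer record. In both cases $\E F^\sharp$ is close to $\E_sF$, and the formula does not involve the $w_{ij}$. One item may be left out of both $\Omega$ and the design.

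\subsection{Estimating a Function of the Person Parameter}

Let $B$ be a working value of the item parameters and let $g(\theta)$ be analytic. We define a statistic $T[g]$ of a record $S$, intended for the design of length $m$.

Label the items of $S$ independently, using label $0$ with probability $1/2$ and each of the labels $1,\dots,k$ with probability $1/(2k)$. Let $S_t$ be the items with label $t$. Compute a center
\begin{equation}\label{eq:center}
\check\theta\in\arg\min_{\|\theta\|\le R}\sum_{j\in S_0}\{Y_{ij}-f(\beta_j^\top z)\}^2,
\end{equation}
and let $g_0(h)$ be the Taylor series of $g(\check\theta+h)$.

For a power series $g$, let $\D g$ be the vector of power series obtained as follows. Each nonconstant monomial is divided by the first variable $h_r$ that occurs in it and is placed in component $r$. Then $g(h)=g(0)+h^\top\D g(h)$.

Call batch $t\ge1$ \emph{accepted} if $|S_t|\le2\Lambda b$ and $b^{-1}\sum_{j\in S_t}a_ja_j^\top\succeq\gamma_0I$. For a rejected batch set $g_t=g_{t-1}$. For an accepted batch set
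\begin{gather}
X_t=\frac1b\sum_{j\in S_t}a_j\{Y_{ij}-f(\beta_j^\top\check z)\},\qquad
M_t(h)=\frac1b\sum_{j\in S_t}a_ja_j^\top\int_0^1f'(\beta_j^\top\check z+u\,a_j^\top h)\,du,\notag\\
g_t(h)=g_{t-1}(0)+X_t^\top M_t(h)^{-1}\D g_{t-1}(h).\label{eq:rec}
\end{gather}
If $B$ is correct and $\check\theta+h$ is the true trait, then $X_t$ has mean $M_t(h)h$. So the value of $g_t$ at the truth is a martingale, while the nonconstant part of $g_t$ shrinks geometrically.

Let $T[g]$ be the average of $g_k(0)$ over the labels. It is linear in $g$ and involves only derivatives of order at most $k$. Let $T_i^j[g]$ be $T[g]^\sharp$ with $s=m$, computed for person $i$ without item $j$, and let $T_i^0[g]$ use all items. Applying these statistics componentwise gives the corrected score
\begin{equation}\label{eq:score}
\Psi_{ij}(\beta;B)=\frac{W_{ij}}p\Big\{Y_{ij}\,T_i^j[z]-T_i^j[f(\beta^\top z)z]\Big\}.
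\end{equation}

\subsection{The Algorithm}

\begin{algorithm}[Corrected joint likelihood estimation]\label{alg}\normalfont
Return zero if $m<m_0$ or $N_1=0$. Otherwise order the people at random, and let $\mathcal I_1,\mathcal I_2,\mathcal I_3$ be the first three groups of size $N_1$.
\begin{enumerate}
\item (Initialization) If $\lambda\ge m_0$, let $\bar B$ be the item part of the CJMLE for $\mathcal I_1$. If $\lambda<m_0$, let $\bar B$ maximize $\sum_{i\in\mathcal I_1}\phi_{i,B}^\sharp$ over $\max_j\|\beta_j\|\le C$, where $s=m_0$ in \eqref{eq:sharp} and
\[
\phi_{i,B}(S)=\max_{\|z\|\le C}\ \frac1{m_0}\sum_{j\in S}\ell_{ij}(\beta_j^\top z).
\]
Return zero if $\sigma_K(\bar A)<\sqrt J/L_0$. Otherwise define the convex set
\[
\mathcal C=\{B:\ \bar A^\top(B-\bar B)=0,\ |B-\bar B|_J\le\epsilon,\ \max_j\|\beta_j\|\le R\}.
\]
\item (Projected updates) Set $B_0=\bar B$. For the $t$th person $i$ in $\mathcal I_2$, let $\Xi_t$ have rows $\Psi_{ij}(\beta_j;B_{t-1})^\top$, where $\beta_j^\top$ is row $j$ of $B_{t-1}$. Let $B_t$ be the Euclidean projection of $B_{t-1}+\Xi_t/\{\gamma(t+1)\}$ onto $\mathcal C$.
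\item (Itemwise estimation) With the working value $B=B_{N_1}$, compute
\[
\hat\beta_j\in\arg\min_{\|\beta\|\le R}\Big\|\sum_{i\in\mathcal I_3}\Psi_{ij}(\beta;B)\Big\|,\qquad
\hat\Sigma=\frac1{N_1}\sum_{i\in\mathcal I_3}T_i^0[zz^\top].
\]
\item (Output) Let $\hat\nu$ and $\hat\Sigma_{22}$ be the lower left $K\times1$ and lower right $K\times K$ blocks of $\hat\Sigma$. Let $\hat V$ be the positive part of $\hat\Sigma_{22}-\hat\nu\hat\nu^\top$. Output $(\tilde d_j,\tilde a_j)$, the projection of $(\hat d_j+\hat a_j^\top\hat\nu,\ \hat V^{1/2}\hat a_j)$ onto the ball of radius $C$.
\end{enumerate}
\end{algorithm}

\section{Discussion}\label{sec:disc}

Loadings can be learned from records far too short to measure any respondent, even when the observation probabilities are unknown. The difficulty of the problem is described by the number of responses per item and by the length of the longest records.

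Several questions remain. First, Algorithm~\ref{alg} is a theoretical construction. Its constants are conservative, its first step is a nonconvex problem, and we report no numerical study. Our rates concern the corrected estimator and not the CJMLE itself. Second, the upper and lower bounds have different constants in the exponent, and the lower bounds are proved only for the logistic link. Third, the characterization is complete for $\RI$ with $\Lambda>1$. For $\RF$, or for $\Lambda=1$, a gap between $\kappa$ and $\kappa(N)$ can remain when $\mu=N^{o(1)}$. Finally, A5$'$ excludes adaptive tests, in which the next item depends on earlier responses.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Conventions}

The letter $L$ denotes a constant that depends only on $(K,C,C_3,\Lambda,f)$ and may change between occurrences. The fixed constants $L_0,L_1,L_2,\rho,\gamma$ have the same dependence. We choose $\epsilon\le1/104$ small in terms of these, and then the integers $b$ and $m_0$ large in terms of $\epsilon$. Constants written $L_\epsilon$ and $c_\epsilon$ may also depend on $\epsilon$. Note that $\Lambda m\le\epsilon\kappa\le\epsilon J$.

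Put $U_s=1$ if $s\le\lambda$, and $U_s=(5s/\lambda)^{13\Lambda s}$ otherwise. Let $U=U_m$ and $\zeta=U^4/\mu$. If $m>\lambda$, then $\kappa/\lambda>104$, $U^4\le(\kappa/\lambda)^{\kappa/2}$ and $\mu\ge(\kappa/\lambda)^\kappa$. Hence in all cases
\begin{equation}\label{eq:zeta}
1/N\le1/\mu\le\zeta\le 1/\mu+e^{-\kappa/2}.
\end{equation}
The losses are bounded. We may therefore assume that $m\ge m_0$ and that $\zeta$ is below any prescribed positive constant, since otherwise the theorem is trivial. Then $m\ge\epsilon\kappa/(2\Lambda)$, and it suffices to prove the bound $L_\epsilon(\zeta+e^{-c_\epsilon m})$.

\subsection{Extrapolation}

\begin{lemma}\label{lem:sharp}
Suppose that $\Lambda s\le J$ and $|F(S)|\le F_0e^{s+|S|}$ for all $S$. If $s\le\lambda$, then $\E F^\sharp=\E_sF$ and $\E(F^\sharp)^2\le\E_sF^2$. If $s>\lambda$, then $|\E F^\sharp-\E_sF|\le F_0e^{-s}$ and $|F^\sharp|\le F_0U_s$.
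\end{lemma}

\begin{proof}
For $s\le\lambda$, keeping each answered item with probability $\tau$ produces the design of length $s$. The statistic $F^\sharp$ is the conditional mean of $F$ under this thinning, which gives both claims.

Let $s>\lambda$. Given the person's responses to all items, the sum in \eqref{eq:sharp} has mean
\[
\sum_SF(S)\prod_{j\in S}\tau pw_{ij}\prod_{j\notin S}\{(1-\tau)pw_{ij}+1-pw_{ij}\}.
\]
Since $\tau p=s/J$, its unconditional mean is $\E_sF$. The absolute value of the sum is at most $F_0e^s(4\tau)^{|\Omega|}$, which gives $|F^\sharp|\le F_0U_s$. Also $P(|\Omega|=r)\le(\Lambda\lambda)^r/r!$. So the truncation changes the mean by at most
\[
F_0e^s\sum_{r>13\Lambda s}\frac{(4\Lambda s)^r}{r!}\le F_0e^{s-13\Lambda s+4e\Lambda s}\le F_0e^{-s}.\qedhere
\]
\end{proof}

\subsection{The Starting Value}

The invertible $(K+1)\times(K+1)$ matrices with first row $(1,0,\dots,0)$ form a group $\mathcal H$. For $H\in\mathcal H$, the parameters $B^\dagger=B^*H$ and $z_i^\dagger=H^{-1}z_i^*$ give the true response probabilities.

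\begin{lemma}\label{lem:pilot}
There is $L_0\ge1$, not depending on $\epsilon$, for which the following holds with probability at least $1-L_\epsilon\zeta$. We have $\sigma_K(\bar A)\ge\sqrt J/L_0$, and there is $H\in\mathcal H$ with $\|H\|,\|H^{-1}\|\le L_0$ and $B^\dagger=B^*H\in\mathcal C$. The event and $H$ depend only on the members and data of $\mathcal I_1$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be a constant that is small in terms of $\epsilon$, and take $m_0$ large in terms of $\eta$. Condition on the members of $\mathcal I_1$, and put $\bar\ell_{ij}=\E\ell_{ij}$. On $[-C^2,C^2]$ the functions $\ell_{ij}$ are bounded and Lipschitz. We first show that, with probability at least $1-L_\epsilon\zeta$, there are $\bar z_i$ with $\|\bar z_i\|\le C$ and
\begin{equation}\label{eq:kl}
\frac1{N_1J}\sum_{i\in\mathcal I_1}\sum_jw_{ij}\{\bar\ell_{ij}(\beta_j^{*\top}z_i^*)-\bar\ell_{ij}(\bar\beta_j^\top\bar z_i)\}\le L\eta .
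\end{equation}

\emph{Case $\lambda\ge m_0$.} Divide \eqref{eq:cjmle}, summed over $\mathcal I_1$, by $N_1\lambda$. By Bernstein's inequality, at a fixed parameter value it deviates from its mean by more than $\eta$ with probability at most $2e^{-N_1\lambda\eta^2/L}$. Outside an event of probability $e^{-N_1\lambda/L}$ there are at most $2\Lambda N_1\lambda$ observations. The criterion is then $L$-Lipschitz in the maximum row norm, as is its mean. An $\eta$-net of the feasible set in this norm has at most $(L/\eta)^{(K+1)(N_1+J)}$ points. The ratio $(N_1+J)/(N_1\lambda)$ is at most $1/m_0+2\zeta/\epsilon$, which is as small as we wish. A union bound thus gives a uniform deviation of at most $L\eta$, outside an event of probability $Le^{-N_1\lambda\eta^2/L}\le L_\epsilon\zeta$. Comparing the maximizer with the truth gives \eqref{eq:kl}.

\emph{Case $\lambda<m_0$.} Under the design of length $m_0$, the sum $m_0^{-1}\sum_{j\in S}\ell_{ij}(\beta_j^\top z)$ has variance at most $L/m_0$. Its Lipschitz constant in $z$ has mean at most $L$. An $\eta$-net of values of $z$ and Lemma~\ref{lem:sharp} give, for every feasible $B$,
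\[
\Big|\E\phi^\sharp_{i,B}-\max_{\|z\|\le C}\frac1J\sum_jw_{ij}\bar\ell_{ij}(\beta_j^\top z)\Big|\le L\eta+L(L/\eta)^Km_0^{-1/2}+Le^{-m_0}\le L\eta .
\]
Apply Lemma~\ref{lem:sharp} to $\phi_{i,B}$ and to $\phi_{i,B}-\phi_{i,B'}$, and note that $U_{m_0}\le U$. This shows that $\phi^\sharp_{i,B}$ is bounded by $LU$ and is $LU$-Lipschitz in $B$. An $(\eta/U)$-net of values of $B$ has log-cardinality at most $(K+1)J\log(LU/\eta)$. At each net point, Hoeffding's inequality bounds the probability that the average over $\mathcal I_1$ deviates by more than $\eta$ by $2e^{-N_1\eta^2/(LU^2)}$. Since $N\ge n/m_0$, the ratio $N_1/(JU^3)\ge\epsilon/(2m_0\zeta)$ is as large as we wish. So the deviation is uniformly at most $L\eta$, outside an event of probability $L_\epsilon\zeta$. Comparing $\bar B$ with $B^*$ gives \eqref{eq:kl}, with $\bar z_i$ the maximizer in the last display at $B=\bar B$.

\emph{Construction of $H$.} Let $\bar Z$ and $Z^*$ have rows $\bar z_i^\top$ and $z_i^{*\top}$, $i\in\mathcal I_1$. By \eqref{eq:kl} and Pinsker's inequality,
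\[
\|\bar B\bar Z^\top-B^*Z^{*\top}\|_F^2\le L\eta N_1J.
\]
By A3 and Chebyshev's inequality, $\Sigma_1=Z^{*\top}Z^*/N_1\succeq I/2$ outside an event of probability $L/N_1$. Put $H_1=\bar Z^\top Z^*\Sigma_1^{-1}/N_1$. Then $\|H_1\|\le L$ and $|\bar BH_1-B^*|_J\le L\sqrt\eta$. The first row of $H_1$ is $(1,0,\dots,0)$, because $\bar Z$ and $Z^*$ have the same first column.

Let $G_1$ be the lower right $K\times K$ block of $H_1$. By A4, $\sigma_K(\bar AG_1)\ge C_3\sqrt J/2$. Since $\|G_1\|\le L$ and $\|\bar A\|\le C\sqrt J$, we get $\sigma_K(\bar A)\ge\sqrt J/L$ and $\|H_1^{-1}\|\le L$. Hence $B'=(d',A')=B^*H_1^{-1}$ satisfies $|B'-\bar B|_J\le L\sqrt\eta$.

Put $X=(\bar A^\top A')^{-1}\bar A^\top(\bar B-B')$, which has norm at most $L\sqrt\eta$. Let $H_2$ be the identity with $X$ added to its last $K$ rows, and let $H=H_1^{-1}H_2$. Then $B^*H=B'+A'X$. Consequently $\bar A^\top(B^*H-\bar B)=0$ and $|B^*H-\bar B|_J\le L\sqrt\eta\le\epsilon$. The norms of $H$ and $H^{-1}$ are bounded independently of $\epsilon$, which fixes $L_0$. The rows of $B^*H$ have norm at most $L_0C=R$.
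\end{proof}

From now on we condition on $\mathcal I_1$ and its data, on the event of Lemma~\ref{lem:pilot}. Then $\|z_i^\dagger\|\le R$. Every $B\in\mathcal C$ satisfies $\sigma_K(A)\ge\sqrt J/(2L_0)$ and
\[
\delta=\delta(B):=|B-B^\dagger|_J\le2\epsilon .
\]

\subsection{One Respondent}

In this subsection $i\notin\mathcal I_1$ and $B\in\mathcal C$ are fixed.

\begin{lemma}\label{lem:center}
(a) There is $\theta_i^\circ$ such that the residuals $e_{ij}=P_{ij}-f(\beta_j^\top z_i^\circ)$ satisfy
\begin{equation}\label{eq:orth}
\sum_jw_{ij}e_{ij}a_j=0,\qquad \|\theta_i^\circ-\theta_i^\dagger\|\le L\delta,\qquad |e_i|_J\le L\delta .
\end{equation}
(b) Under the design of length $m$, with at most one item left out, the center \eqref{eq:center} satisfies $\|\check\theta-\theta_i^\dagger\|\le L\sqrt\epsilon$ with probability at least $1-L_\epsilon e^{-c_\epsilon m}$. These constants do not depend on $b$.
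\end{lemma}

\begin{proof}
(a) Let $\Phi'=f$. The function $\theta\mapsto J^{-1}\sum_jw_{ij}\{\Phi(\beta_j^\top z)-P_{ij}\beta_j^\top z\}$ has Hessian at least $I/L$ on $\|\theta\|\le R+1$. Its gradient at $\theta_i^\dagger$ has norm at most $L\delta$. It therefore has a stationary point within $L\delta$ of $\theta_i^\dagger$. The bound on $e_i$ follows because $f$ is Lipschitz on compact sets.

(b) Multiply the criterion in \eqref{eq:center} by $2/m$. Up to an additive constant and an error of at most $\Lambda/J\le\epsilon$, its mean is
\[
q(\theta)=J^{-1}\sum_jw_{ij}\{P_{ij}-f(\beta_j^\top z)\}^2 .
\]
Bernstein's inequality, applied to $|S_0|$ and on an $\epsilon$-net of the ball, bounds the uniform deviation by $L\epsilon$ with the stated probability. Then $q(\check\theta)\le q(\theta_i^\dagger)+L\epsilon\le L\epsilon$. On the other hand, $q(\theta)^{1/2}\ge\|\theta-\theta_i^\dagger\|/L-L\delta$, by the lower bound on $\sigma_K(A)$.
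\end{proof}

Let $\mathcal G$ be the following class of functions of $\theta$: the entries of $zz^\top$, and the entries of $z\,\partial_\beta^\alpha f(\beta^\top z)$ for $\|\beta\|\le R$ and multi-indices $|\alpha|\le K+1$.

\begin{lemma}\label{lem:key}
For all $g\in\mathcal G$ and $0\le j\le J$,
\[
|\E T_i^j[g]-g(\theta_i^\circ)|\le L\sqrt\epsilon\,\delta+L_\epsilon e^{-c_\epsilon m},\qquad \E\,T_i^j[g]^2\le L_\epsilon U^2 .
\]
\end{lemma}

\begin{proof}
We work under the design of length $m$, with the random labels, and prove
\begin{equation}\label{eq:goal}
|g_k(0)|\le Le^m,\qquad \E g_k(0)^2\le L_\epsilon,\qquad |\E g_k(0)-g(\theta_i^\circ)|\le L\sqrt\epsilon\,\delta+L_\epsilon e^{-c_\epsilon m}.
\end{equation}
Averaging over the labels preserves these bounds, and Lemma~\ref{lem:sharp} then gives the result.

\emph{Step 1: deterministic bounds.} For a power series $g=\sum_\alpha c_\alpha h^\alpha$, put $\|g\|_\rho=\sum_\alpha|c_\alpha|\rho^{|\alpha|}$ and $[g]=\|g-g(0)\|_\rho$. This norm is submultiplicative, and it bounds $|g(h)|$ for $\|h\|\le\rho$. The norms of the components of $\D g$ add up to $[g]/\rho$.

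By analyticity and compactness, for all small $\rho$ we have $\|g_0\|_\rho\le L$, uniformly over $g\in\mathcal G$ and $\|\check\theta\|\le R$. For an accepted batch, $M_t(0)\succeq I/L$, and the entries of $M_t-M_t(0)$ have norm at most $L\rho$. Fix $\rho$ so small that the Neumann series for $M_t^{-1}$ converges and has entries of norm at most $L$. Then there is $L_1$ such that, for every vector $x$ and every series $g$,
\begin{equation}\label{eq:op}
\|x^\top M_t^{-1}\D g\|_\rho\le L_1\|x\|\,[g].
\end{equation}
An accepted batch has $\|X_t\|\le2\Lambda R$. With $L_2=1+2\Lambda RL_1$, it follows that always
\begin{equation}\label{eq:crude}
\|g_t\|_\rho\le LL_2^t,\qquad |g_t(0)-g_{t-1}(0)|\le L[g_{t-1}].
\end{equation}

\emph{Step 2: one batch.} Let $\mathcal F_t$ be generated by $S_0,\dots,S_t$ and the responses to these items. Let $\mathcal E_t\in\mathcal F_t$ be the event that the bound in Lemma~\ref{lem:center}(b) holds and $|S_0|+\dots+|S_t|\le3\epsilon J$. These events decrease in $t$. Since $\E|S|\le\Lambda m\le\epsilon J$, Chernoff's bound gives $P(|S|>3\epsilon J)\le e^{-m}$. Thus
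\[
P(\mathcal E_k^c)\le L_\epsilon e^{-c'm},
\]
where $c'\in(0,1]$ depends on $\epsilon$ but not on $b$. Choose $b\ge1/\epsilon$ so large that $L_2^{2k}=L_2^{m/b}\le e^{c'm/2}$. With \eqref{eq:crude}, this gives the first bound in \eqref{eq:goal}.

Condition on $\mathcal F_{t-1}$, on the event $\mathcal E_{t-1}$. Then $h^\circ=\theta_i^\circ-\check\theta$ satisfies $\|h^\circ\|\le L\sqrt\epsilon\le\rho$. At most $4\epsilon J$ items have been used or left out. The other items enter $S_t$ independently, with probabilities between $bw_{ij}/J$ and $(1+2\epsilon)bw_{ij}/J$, and their responses retain their original law.

The conditional mean of $b^{-1}\sum_{j\in S_t}a_ja_j^\top$ is therefore at least $2\gamma_0I$, and that of $|S_t|$ is at most $(1+2\epsilon)\Lambda b$. By Chebyshev's inequality, the batch is rejected with conditional probability at most $L/b$. Next write
\[
X_t=M_t(h^\circ)h^\circ+r_t+\xi_t,\qquad r_t=\frac1b\sum_{j\in S_t}a_je_{ij},\qquad \xi_t=\frac1b\sum_{j\in S_t}a_j(Y_{ij}-P_{ij}).
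\]
The vector $\xi_t$ has mean zero given $\mathcal F_{t-1}$ and $S_t$, and $\E(\|\xi_t\|^2\mid\mathcal F_{t-1})\le L/b$. The conditional variance of $r_t$ is at most $L|e_i|_J^2/b$. Its conditional mean differs from $J^{-1}\sum_jw_{ij}e_{ij}a_j=0$ through at most $4\epsilon J$ missing terms and through factors in $[1,1+2\epsilon]$. By the Cauchy--Schwarz inequality, that mean has norm at most $L\sqrt\epsilon\,|e_i|_J$. Hence
\[
\E(\|r_t\|^2\mid\mathcal F_{t-1})\le L\epsilon\delta^2 .
\]
For an accepted batch, \eqref{eq:op} gives $[g_t]\le L_1\|X_t\|[g_{t-1}]$, and $\|M_t(h^\circ)h^\circ\|\le L\sqrt\epsilon$. Adding the contribution of rejection, we obtain
\begin{equation}\label{eq:contract}
\E([g_t]^2\mid\mathcal F_{t-1})\le L\epsilon\,[g_{t-1}]^2\le\tfrac14[g_{t-1}]^2 .
\end{equation}
Since $M_t$ is symmetric, \eqref{eq:rec} shows that for an accepted batch
\[
g_t(h^\circ)-g_{t-1}(h^\circ)=(r_t+\xi_t)^\top M_t(h^\circ)^{-1}\D g_{t-1}(h^\circ).
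\]
Acceptance and $M_t$ are determined by $\mathcal F_{t-1}$ and $S_t$, so the term in $\xi_t$ has mean zero. By \eqref{eq:op},
\begin{equation}\label{eq:drift}
|\E\{g_t(h^\circ)-g_{t-1}(h^\circ)\mid\mathcal F_{t-1}\}|\le L\sqrt\epsilon\,\delta\,[g_{t-1}].
\end{equation}

\emph{Step 3: all batches.} By \eqref{eq:contract}, $\E([g_t]^21_{\mathcal E_t})\le L4^{-t}$. Together with \eqref{eq:crude} and Minkowski's inequality, this gives $\E\{g_k(0)^21_{\mathcal E_k}\}\le L$. The complement of $\mathcal E_k$ contributes at most $LL_2^{2k}P(\mathcal E_k^c)\le L_\epsilon$. This proves the second bound in \eqref{eq:goal}.

For the third bound, put
\[
Z=g(\theta_i^\circ)1_{\mathcal E_0}+\sum_{t=1}^k1_{\mathcal E_{t-1}}\{g_t(h^\circ)-g_{t-1}(h^\circ)\}.
\]
By \eqref{eq:drift}, $|\E Z-g(\theta_i^\circ)|\le L\sqrt\epsilon\,\delta+LP(\mathcal E_0^c)$. On $\mathcal E_k$ we have $Z=g_k(h^\circ)$, so $|Z-g_k(0)|\le[g_k]$. Off $\mathcal E_k$, the variable $Z$ equals zero or some $g_t(h^\circ)$, so $|Z-g_k(0)|\le LL_2^k$. Hence $\E|Z-g_k(0)|\le L2^{-k}+L_\epsilon e^{-c'm/2}$. Since $k=m/(2b)$, this completes \eqref{eq:goal}.
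\end{proof}

The statistic $T_i^j$ is independent of $(W_{ij},Y_{ij})$. Lemma~\ref{lem:key} therefore gives, for $\|\beta\|\le R$,
\begin{equation}\label{eq:psi}
\begin{aligned}
\big\|\E\Psi_{ij}(\beta;B)-w_{ij}\{P_{ij}-f(\beta^\top z_i^\circ)\}z_i^\circ\big\|&\le L\sqrt\epsilon\,\delta+L_\epsilon e^{-c_\epsilon m},\\
\E\|\Psi_{ij}(\beta;B)\|^2&\le L_\epsilon U^2/p .
\end{aligned}
\end{equation}
Each $T_i^j[g]$ is a finite linear combination of derivatives of $g$, with coefficients that do not depend on $g$. So differentiation in $\beta$ commutes with it, and \eqref{eq:psi} also holds for all $\beta$-derivatives of order at most $K+1$.

\subsection{The Projected Updates}

If $\mathcal P$ is a set of people that omits at most $3\epsilon N$ of them, then A1 and A3 give
\begin{equation}\label{eq:pop}
\frac1{|\mathcal P|}\sum_{i\in\mathcal P}z_i^\dagger z_i^{\dagger\top}\succeq(1-3\epsilon C^2)H^{-1}H^{-\top}\succeq\frac{I}{2L_0^2}.
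\end{equation}
Condition on everything before update $t$. The next person is uniformly distributed on such a set $\mathcal P$. Write $B=B_{t-1}$ and $\Delta=B^\dagger-B$, with rows $\Delta_j^\top$. By \eqref{eq:psi} and \eqref{eq:orth},
\begin{equation}\label{eq:mean}
\langle\E\Xi_t,\Delta\rangle_J\ge\frac1{|\mathcal P|J}\sum_{i\in\mathcal P}\sum_jw_{ij}e_{ij}\Delta_j^\top z_i^\dagger-L\sqrt\epsilon\,\delta^2-L_\epsilon e^{-c_\epsilon m}\delta .
\end{equation}
Here replacing $z_i^\circ$ by $z_i^\dagger$ has cost at most $L\delta^3\le L\epsilon\delta^2$.

Let $u_i$ be the vector with entries $u_{ij}=\beta_j^{\dagger\top}z_i^\dagger-\beta_j^\top z_i^\circ$. Then $u_i=\Delta z_i^\dagger+A(\theta_i^\dagger-\theta_i^\circ)$. The orthogonality in \eqref{eq:orth} and the lower bound on $f'$ give
\[
\frac1J\sum_jw_{ij}e_{ij}\Delta_j^\top z_i^\dagger=\frac1J\sum_jw_{ij}e_{ij}u_{ij}\ge|u_i|_J^2/L .
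\]
Project $u_i$ onto the orthogonal complement of the columns of $\bar A$. Because $\bar A^\top\Delta=0$ and $|A-\bar A|_J\le\epsilon$, we get $|u_i|_J\ge|\Delta z_i^\dagger|_J-L\epsilon\delta$. By \eqref{eq:pop}, the first term on the right of \eqref{eq:mean} is then at least $3\gamma\delta^2$, for a constant $\gamma>0$ that does not depend on $\epsilon$. For small $\epsilon$ we conclude that
\[
\langle\E\Xi_t,\Delta\rangle_J\ge\gamma\delta^2-L_\epsilon e^{-c_\epsilon m}.
\]

Put $x_t=\E\,\delta(B_t)^2$. The projection onto $\mathcal C$ does not increase the distance to $B^\dagger\in\mathcal C$. With the second bound in \eqref{eq:psi}, this gives
\[
x_t\le\frac{t-1}{t+1}\,x_{t-1}+\frac{L_\epsilon e^{-c_\epsilon m}}{t+1}+\frac{L_\epsilon U^2}{p(t+1)^2}.
\]
Multiply by $t(t+1)$ and sum over $t\le N_1$. Since $pN=\mu$, the result is
\begin{equation}\label{eq:sgd}
\E\,\delta(B_{N_1})^2\le L_\epsilon(\zeta+e^{-c_\epsilon m}).
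\end{equation}

\subsection{Individual Items and Standardization}

Condition on the first two groups and their data. Let $\mathcal P$ be the remaining people, and put $B=B_{N_1}$ and $\delta=\delta(B)$. Define
\[
\hat\Gamma_j(\beta)=\frac1{N_1}\sum_{i\in\mathcal I_3}\Psi_{ij}(\beta;B),\qquad
\Gamma_j(\beta)=\frac1{|\mathcal P|}\sum_{i\in\mathcal P}w_{ij}\{P_{ij}-f(\beta^\top z_i^\dagger)\}z_i^\dagger .
\]
Then $\Gamma_j(\beta_j^\dagger)=0$. By \eqref{eq:pop}, $\Gamma_j(\beta)^\top(\beta_j^\dagger-\beta)\ge\|\beta-\beta_j^\dagger\|^2/L$ for $\|\beta\|\le R$. The definition of $\hat\beta_j$ therefore gives
\[
\|\hat\beta_j-\beta_j^\dagger\|\le L\sup_{\|\beta\|\le R}\|\hat\Gamma_j(\beta)-\Gamma_j(\beta)\| .
\]
For fixed $\beta$, the difference $\hat\Gamma_j-\Gamma_j$ is a sum of three terms.
\begin{itemize}
\item The noise in the data, given the members of $\mathcal I_3$, has mean square at most $L_\epsilon U^2/(pN_1)$ by \eqref{eq:psi}.
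\item The bias has norm at most $L\delta+L_\epsilon e^{-c_\epsilon m}$ by \eqref{eq:psi} and \eqref{eq:orth}.
\item The error from sampling $\mathcal I_3$ out of $\mathcal P$ has mean square at most $L/N_1$.
\end{itemize}
The same bounds hold for the derivatives in $\beta$. On the ball of radius $R$ in $\mathbb R^{K+1}$, Sobolev's inequality states that $\sup|u|^2\le L\sum_{|\alpha|\le K+1}\int|\partial^\alpha u|^2$ for smooth $u$. Applying it and then \eqref{eq:sgd}, we find for every $j$ that
\begin{equation}\label{eq:item}
\E\|\hat\beta_j-\beta_j^\dagger\|^2\le L_\epsilon(\zeta+e^{-c_\epsilon m}).
\end{equation}

Let $\Sigma_3=N_1^{-1}\sum_{i\in\mathcal I_3}z_i^*z_i^{*\top}$. By Lemma~\ref{lem:key} and \eqref{eq:orth}, $\hat\Sigma-H^{-1}\Sigma_3H^{-\top}$ has conditional mean square at most $L_\epsilon(U^2/N_1+\delta^2+e^{-c_\epsilon m})$. Unconditionally, $\mathcal I_3$ is a uniform sample of all people, so $\E\|\Sigma_3-I\|^2\le L/N_1$. Put $\Sigma^\dagger=H^{-1}H^{-\top}$. The expectation of $\|\hat\Sigma-\Sigma^\dagger\|^2$ over the event of Lemma~\ref{lem:pilot} then obeys the bound in \eqref{eq:item}.

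Write $H=\left(\begin{smallmatrix}1&0\\ v&G\end{smallmatrix}\right)$. Applied to $\Sigma^\dagger$, Step 4 of the algorithm gives $\nu=-G^{-1}v$ and $V=G^{-1}G^{-\top}\succeq I/L_0^2$. The matrix $O=GV^{1/2}$ is orthogonal, and
\[
d_j^\dagger+a_j^{\dagger\top}\nu=d_j^*,\qquad V^{1/2}a_j^\dagger=O^\top a_j^* .
\]
The map in Step 4 is bounded, and it is Lipschitz in a fixed neighborhood of $(\beta_j^\dagger,\Sigma^\dagger)$. Set $O=I$ when the event of Lemma~\ref{lem:pilot} fails, which has probability at most $L_\epsilon\zeta$. Then, unconditionally,
\[
\max_j\E\big\{(\tilde d_j-d_j^*)^2+\|\tilde a_j-O^\top a_j^*\|^2\big\}\le L_\epsilon(\zeta+e^{-c_\epsilon m}).
\]

It remains to replace $O$ by the optimal rotation. By the definition of $\tilde Q$, we have $|A^*(O-\tilde Q^\top)|_J\le2|\tilde A-A^*O|_J$. So A4 gives $\|O-\tilde Q^\top\|\le2|\tilde A-A^*O|_J/C_3$, and
\[
\|a_j^*-\tilde Q^\top\tilde a_j\|\le\|\tilde a_j-O^\top a_j^*\|+L|\tilde A-A^*O|_J .
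\]
Taking mean squares and using \eqref{eq:zeta} proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

In this section the constants depend only on $K$ and $\Lambda$. We use Assouad's lemma and the two-point method in their standard forms \citep[Chapter~2]{tsy}.

\subsection{A Family of Priors}

Let $\pi$ be a distribution on $[-1,1]$ with variance $\sigma_\pi^2\ge3/4$. Draw all coordinates of $\theta_1^0,\dots,\theta_N^0$ independently from $\pi$. Assign the items to the $K$ coordinates cyclically, with item 1 assigned to the first. Item $j$ has intercept zero, and its raw loading vector $a_j^0$ is $\alpha_j\in[1/4,1]$ times the corresponding unit vector.

Let $\bar\theta$ and $V_N$ be the empirical mean and covariance of the $\theta_i^0$, and put
\[
\theta_i^*=V_N^{-1/2}(\theta_i^0-\bar\theta),\qquad a_j^*=V_N^{1/2}a_j^0,\qquad d_j^*=a_j^{0\top}\bar\theta .
\]
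This standardization leaves the response probabilities unchanged and ensures A3. By Chebyshev's inequality there is a constant $L_3$ such that $\|V_N-\sigma_\pi^2I\|\le L_3N^{-1/2}$ with probability at least $15/16$. On this event, and for $N\ge N_0$, we have $V_N\succeq I/2$. It follows that
\[
\|z_i^*\|^2\le1+8K,\qquad\|\beta_j^*\|\le1,\qquad\sigma_K(A^*)^2\ge\frac{\lfloor J/K\rfloor}{32}\ge\frac J{64K},
\]
so A1 and A4 hold. On the same event, $|\,\|a_j^*\|-\alpha_j\sigma_\pi|\le L_3N^{-1/2}$ for every $j$.

Rotations preserve norms. Hence, for every estimator,
\begin{equation}\label{eq:norms}
\|a_j^*-\tilde Q^\top\tilde a_j\|\ge\big|\,\|a_j^*\|-\|\tilde a_j\|\,\big|,\qquad
|A^*-\tilde A\tilde Q|_J\ge\big|\,|A^*|_J-|\tilde A|_J\big| .
\end{equation}

\subsection{The Term $J/n$}

Fix one realization of the traits in the above event, and take $w_{ij}=1$. Let each $\alpha_j$ range over $\{1/2,1/2+t\}$. Changing one $\alpha_j$ changes $\|a_j^*\|$ by at least $t/2$. The Kullback--Leibler divergence between the two laws of the data is at most $Lt^2\mu$. Take $t^2=c/\mu$ for a small constant $c$. Assouad's lemma and the first inequality in \eqref{eq:norms} show that $\inf\sup\RF$, and hence $\inf\sup\RI$, is at least a constant times $J/n$.

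For the exponential terms we use the following reduction. Suppose that two priors of the above form give laws of the data at total variation distance at most $1/2$. Suppose also that their values of $\alpha_1\sigma_\pi$ differ by $\Delta$. Then $\inf\sup\RI\ge c\Delta^2$. If in addition all $\alpha_j$ equal one under both priors, then $\inf\sup\RF\ge c\Delta^2$.

Indeed, if $\Delta\ge4L_3N^{-1/2}$, test between the priors by thresholding $\|\tilde a_1\|$, or $|\tilde A|_J$, at the midpoint. The two error probabilities, restricted to the good events, add up to at least $1-1/2-2/16$. Each such error forces a loss of order $\Delta^2$ by \eqref{eq:norms}. If $\Delta<4L_3N^{-1/2}$, then $\Delta^2\le LJ/n$ and the bound already proved applies.

We also need a tail bound. Let $D\sim\mathrm{Bin}(J,p)$, $x\ge1$ and $r=\lceil e^2\kappa(x)\rceil+2$. Then
\begin{equation}\label{eq:tail}
xP(D\ge r)\le e^{-2}.
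\end{equation}
If $\kappa(x)=J$, the probability is zero. Otherwise it is at most
\[
(e\lambda/r)^r\le e^{-r}\{\lambda/\kappa(x)\}^{\kappa(x)}=e^{-r}/x .
\]

\subsection{Proof of Part (a)}

Take $r$ as in \eqref{eq:tail} with $x=\mu$, and put $M=2r+1$. For $0\le l\le M$ let $t_l=1+l/(2M)$ and $\vartheta_l=2\log t_l\in[0,1)$. Under both priors, $\pi$ gives mass $3/8$ to each of $\pm1$ and mass $1/\{4(M+1)\}$ to each $\vartheta_l$. For $j\ge2$ take $\alpha_j=1$ and $w_{ij}=1$. Put
\[
\bar w=\tfrac12(1+\Lambda^{-1}),\qquad \Delta_0=\tfrac12(1-\Lambda^{-1})e^{-7M}.
\]
Under the first prior, $\alpha_1=1/2+\Delta_0$ and $w_{i1}=\bar w$. Under the second, $\alpha_1=1/2$ and $w_{i1}=w(\theta^0_{i1})$, where
\[
w(\pm1)=\bar w,\qquad w(\vartheta_l)=\bar w+4(M+1)u_l .
\]

Write $f_1=f$, $f_0=1-f$ and $\varphi_s=f^s(1-f)^{r-s}$. We choose the $u_l$ so that, for $y\in\{0,1\}$ and $0\le s\le r$,
\begin{equation}\label{eq:match}
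\int f_y(\theta/2)\varphi_s(\theta)w(\theta)\,d\pi=\bar w\int f_y\{(1/2+\Delta_0)\theta\}\varphi_s(\theta)\,d\pi .
\end{equation}
With $t=e^{\theta/2}$, the logistic link gives
\[
f_y(\theta/2)\varphi_s(\theta)=\frac{t^{2s+y}}{(1+t)(1+t^2)^r}.
\]
The exponent $2s+y$ runs through $0,\dots,M$. Thus \eqref{eq:match} is a Vandermonde system, with nodes $t_l$, for the unknowns $u_l/\{(1+t_l)(1+t_l^2)^r\}$. Its right-hand sides are at most $\Delta_0$ in absolute value.

The absolute coefficients of the $l$th Lagrange polynomial for these nodes add up to at most
\[
\frac{(5/2)^M(2M)^M}{l!\,(M-l)!}\le(10e)^M .
\]
Also $(1+t_l)(1+t_l^2)^r\le3^M$. Hence the system has a solution with
\[
4(M+1)|u_l|\le4(M+1)(30e)^M\Delta_0\le e^{7M}\Delta_0.
\]
This places $w$ in $[\Lambda^{-1},1]$, so A5$'$ holds.

Under each prior the records of different people are independent and identically distributed. The part of a record that concerns items $2,\dots,J$ has the same law under both priors. Consider an outcome in which item 1 and at most $r$ other items are answered. Its probability factors over the coordinates of the trait. The factor for the first coordinate is a linear combination of the integrals in \eqref{eq:match}, because the $\varphi_s$ span the polynomials of degree at most $r$ in $f$. The other factors do not depend on the prior. So this outcome is equally likely under the two priors.

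The outcomes with $W_{i1}=1$ therefore contribute at most $2pP(D>r)$ to the $L^1$ distance between the laws of one record. The outcomes with $W_{i1}=0$ contribute no more than this, since the marginal law of the other items is common. Summing over people and using \eqref{eq:tail}, the total variation distance is at most $2\mu P(D>r)<1/2$. The values of $\alpha_1\sigma_\pi$ differ by at least $\Delta_0/2\ge ce^{-L\kappa}$, and the reduction gives part (a).

\subsection{Proof of Part (b)}

Take all $\alpha_j$ and $w_{ij}$ equal to one, and take $r$ as in \eqref{eq:tail} with $x=N$. If $u=f(\theta)-1/2$, then $\theta=2\operatorname{artanh}(2u)$. The odd Taylor coefficients of this function are at least one. Hence $\theta^2=\psi(u^2)$, where $\psi(v)=\sum_{s\ge1}b_sv^s$ on $[0,1/4)$ and every $b_s\ge1$.

For $y\in\{0,1\}$, draw $l$ from $\mathrm{Bin}(r,1/2)$ conditioned to have the parity of $y$. Let $\pi_y'$ be the law of $\pm\psi\{l/(25r)\}^{1/2}$ with a fair sign. It is supported in $[-1,1]$. Let $\pi_y$ be the mixture of the uniform law on $\{\pm1\}$ and $\pi'_y$, with weights $3/4$ and $1/4$.

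For any function of $u^2$, the means under $\pi'_0$ and $\pi'_1$ differ, up to sign, by $2^{1-r}$ times its $r$th forward difference at zero with step $1/(25r)$. Odd moments of $u$ vanish by symmetry. So the moments of $f(\theta)$ under $\pi_0$ and $\pi_1$ agree up to degree $2r-1$, and all records shorter than $2r$ have the same probabilities. By \eqref{eq:tail}, the total variation distance is at most $NP(D\ge2r)<1/2$.

On the other hand, $\psi^{(r)}\ge r!$ on $[0,1/25]$, so
\[
|\sigma_{\pi_0}^2-\sigma_{\pi_1}^2|\ge\tfrac14\,2^{1-r}\,r!\,(25r)^{-r}\ge\tfrac12(50e)^{-r}.
\]
The standard deviations therefore differ by at least $ce^{-L\kappa(N)}$, and the reduction gives part (b).\qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:rough}}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{thm:upper} and \ref{thm:lower}, the minimax risk vanishes exactly when $\mu\to\infty$ and $\kappa\to\infty$. For $t>0$, we have $\kappa\ge t$ if and only if $J\ge t$ and $t\log(t/\lambda)\le\log\mu$. Given $\mu\to\infty$, this holds eventually for every fixed $t$ if and only if $J\to\infty$ and $\log^+(1/\lambda)=o(\log\mu)$. This proves (a).

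The first claim in (b) follows from $\kappa\ge\lambda$. If $\lambda=o(\log\mu)$, the inequality $t\log(t/\lambda)\le\log\mu$ eventually fails at $t=\eta\log\mu$, for each $\eta>0$. So $\kappa=o(\log\mu)$, which gives the second claim.

For (c), definition \eqref{eq:kappa} implies $\kappa(x^s)\le s\kappa(x)$ for $s\ge1$. Hence $\kappa(N)\le\kappa/\eta$, and Theorem~\ref{thm:lower}(b) can be used in place of Theorem~\ref{thm:lower}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Under A2, both $f(1-f)$ and $|f'|$ are bounded away from zero on $[-C^2,C^2]$, and $|f'|$ is bounded there. By Darboux's theorem $f$ is monotone on this interval. Recoding the responses if necessary, we take it to be increasing. Its values outside the interval do not affect the data. We redefine them so that $f$ maps into $(0,1)$ and is bi-Lipschitz on every compact interval. Lemmas~\ref{lem:sharp}, \ref{lem:pilot} and \ref{lem:center}(b) use no other property of $f$.

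Modify Algorithm~\ref{alg} by omitting Step 2, using $B=\bar B$ and $\hat\beta_j=\bar\beta_j$, and replacing $g_k(0)$ by $g(\check\theta)$. For the entries $g$ of $zz^\top$, Lemmas~\ref{lem:sharp} and \ref{lem:center}(b) give
\[
|\E T_i^0[g]-g(\theta_i^\dagger)|\le L\sqrt\epsilon+L_\epsilon e^{-c_\epsilon m},\qquad\E\,T_i^0[g]^2\le LU^2 .
\]
Also $|\bar B-B^\dagger|_J\le\epsilon$. The standardization argument in the proof of Theorem~\ref{thm:upper}, averaged over the items, now gives
\[
\RF\le L\epsilon+L_\epsilon(J/n+e^{-c_\epsilon\kappa})
\]
for every small $\epsilon$. Under \eqref{eq:iff} the second term tends to zero for each fixed $\epsilon$. Letting $\epsilon$ decrease slowly enough completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Beyhum et~al.(2026)]{bdpw} Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
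\bibitem[Bock et~al.(1988)]{bock} Bock, R. D., Gibbons, R., and Muraki, E. (1988). Full-information item factor analysis. \emph{Applied Psychological Measurement}, 12, 261--280.
\bibitem[Bonhomme et~al.(2024)]{bjw} Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
\bibitem[Cao et~al.(2023)]{clv} Cao, S., Liang, P., and Valiant, G. (2023). One-sided matrix completion from two observations per row. arXiv:2306.04049.
\bibitem[Chen and Li(2022)]{cl22} Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. \emph{Biometrika}, 109, 769--782.
\bibitem[Chen and Li(2024)]{cl24} Chen, Y. and Li, X. (2024). A note on entrywise consistency for mixed-data matrix completion. \emph{Journal of Machine Learning Research}, 25. arXiv:2211.09272.
\bibitem[Chen et~al.(2019)]{clz19} Chen, Y., Li, X., and Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. \emph{Psychometrika}, 84, 124--146. arXiv:1712.06748.
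\bibitem[Chen et~al.(2020)]{clz20} Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. \emph{Journal of the American Statistical Association}, 115, 1756--1770.
\bibitem[Cui and Xu(2026a)]{cx26a} Cui, C. and Xu, G. (2026a). Identifiability and inference for generalized latent factor models. \emph{Journal of the American Statistical Association}, to appear. arXiv:2508.05866.
\bibitem[Cui and Xu(2026b)]{cx26b} Cui, C. and Xu, G. (2026b). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.
\bibitem[Dhaene and Weidner(2023)]{dw} Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. \emph{SERIEs}, 14, 379--416.
\bibitem[Good and Toulmin(1956)]{gt} Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 45--63.
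\bibitem[Huang and Gu(2026)]{hg} Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.
\bibitem[Jiao and Han(2017)]{jh} Jiao, J. and Han, Y. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.
\bibitem[Koltchinskii and Li(2023)]{kl} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\bibitem[Nemirovski et~al.(2009)]{njls} Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 1574--1609.
\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1--32.
\bibitem[Orlitsky et~al.(2016)]{osw} Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113, 13283--13288.
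\bibitem[Tian et~al.(2017)]{tkv} Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang(2022)]{wang} Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{Journal of Econometrics}, 229, 180--200.
\bibitem[Yang and Ma(2024)]{ym} Yang, Y. and Ma, C. (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.
\end{thebibliography}

\end{document}
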